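# Gaussian fluctuations and the critical window of the semidefinite test for weighted Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semidefinite tests for the number of communities compare the value of a semidefinite program with its value at a GOE matrix. We find the limit law of the latter. It is Gaussian, with standard deviation an explicit constant times $n^{1/5}$. This proves, at zero temperature, the exponent predicted by Aspelmeier and Braun for the spin glass with infinitely many components. For Gaussian weights and at most four communities, we show that the test passes from trivial to full power in a window of width $n^{-1/5}$ around the Kesten–Stigum threshold, and we compute its limiting power up to and including the threshold. We also calibrate the sequential estimator of the number of communities.

## 1. Introduction

In a weighted Stochastic Block Model (SBM), the vertices are split into communities and the mean weight of an edge depends on the communities of its endpoints. To test a proposed number of communities, one subtracts the fitted means and asks whether the remainder looks like noise. Bickel and Sarkar [3] and Lei [11] do this with the extreme eigenvalues. Their tests are calibrated by the Tracy–Widom law.

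Montanari and Sen [14] proposed the statistic
$$\mathrm{SDP}(A):=\max\{\langle A,X\rangle: X\in \mathrm{PSD}_1(n)\},\qquad \mathrm{PSD}_1(n):=\{X\succeq0:\ X_{ii}=1\ \forall i\}.$$
Let $B$ be a GOE matrix, that is, a symmetric matrix with independent entries $B_{ij}\sim\mathcal N(0,(1+\delta_{ij})/n)$ for $i\le j$. They proved that $\mathrm{SDP}(B)=2n+o(n)$. Oliveira, Cerqueira and Oliveira [15] extended the comparison with $\mathrm{SDP}(B)$ to sub-gamma weights and used it in Lei's sequential procedure. Their tests reject when the normalized statistic exceeds $2n(1+\delta)$. This leaves two questions: what replaces the Tracy–Widom law, and how weak a signal can the calibrated test detect?

The first question also arises in physics, where $\mathrm{SDP}(B)$ gives the ground state energy of a spin glass with infinitely many components. Hastings [10] and Aspelmeier and Moore [2] argued that the optimizer has rank of order $n^{2/5}$, which goes with a correction of order $n^{3/5}$ to the value. The recent preprint [16] treats this order rigorously. It obtains explicit leading constants and controls the rank of all optimizers, using a resolvent correction among other tools.

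The fluctuations lie on a much finer scale. Aspelmeier and Braun [1] argued that their exponent is in $[1/5,3/10)$, and very likely equals $1/5$. Gaussian concentration gives only $n^{1/2}$. For an optimizer of rank $n^{2/5}$, the Poincaré inequality cannot give less than $n^{3/10}$. We know of no earlier proof of the exponent, or of any limit law.

Our statistical results concern the following model.

**Assumption 1.** There are $K$ communities of size $n/K$, with $K$ fixed. The weighted adjacency matrix is $W_G=\mathbb E[W_G]+\sqrt{w_+}\,B$, with $w_+$ known. The mean weight is $M_{in}$ inside communities and $M_{out}\le M_{in}$ between them.

Let $Z_0$ be the membership matrix, with $(Z_0)_{ij}=1$ if $i,j$ share a community and $0$ otherwise. Let $M_0$ be the constant matrix with the same average entry as $\mathbb E[W_G]$. Then
$$\frac{W_G-M_0}{\sqrt{w_+}}=B+\beta\Pi,\qquad \Pi:=\frac{KZ_0-\mathbf 1\mathbf 1^T}{n},\qquad \beta:=\frac{n(M_{in}-M_{out})}{K\sqrt{w_+}}.$$
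The matrix $\Pi$ is an orthogonal projection of rank $K-1$. The Kesten–Stigum threshold is $\beta=1$.

### 1.1. Main results

Write $A_+$ for the positive part of a symmetric matrix, and define
$$a:=\Big(\frac{15\pi}{4}\Big)^{2/5},\qquad \sigma:=\frac{2a^2}{3\pi}\approx1.53,\qquad \mu:=2-an^{-2/5},\qquad \mathcal F(A):=\frac n2\operatorname{tr}\big[(A-\mu I)_+^2\big].$$
An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-q})$ for every $q$.

The program depends on the eigenvectors of its input. Our first result says that, at the scale of its fluctuations, it sees only the top $O(n^{2/5})$ eigenvalues.

**Theorem 1.** There are deterministic numbers $c_n$ such that, w.o.p.,
$$|\mathrm{SDP}(B)-c_n-\mathcal F(B)|\le n^{1/5-1/500}.$$

**Theorem 2.** Let $m_n:=\mathbb E\,\mathrm{SDP}(B)$. Then
$$\frac{\mathrm{SDP}(B)-m_n}{\sigma n^{1/5}}\longrightarrow\mathcal N(0,1)$$
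in distribution and in all moments. In particular, $\operatorname{Var}\mathrm{SDP}(B)\sim\sigma^2n^{2/5}$.

**Remark 1.** Proposition 1 below gives $m_n=2n-\frac57an^{3/5}+O(n^{17/30})$. We claim no novelty for this first correction; see [2, 10, 16]. We prove it because we need a polynomial error term and a version for perturbed spectra. The exact centering $m_n$ depends only on $n$ and can be simulated.

Let $\Phi$ be the standard normal distribution function and let $\Phi(z_\alpha)=1-\alpha$. Define the test
$$T_\alpha(A):=\mathbb 1\big\{\mathrm{SDP}(A/\sqrt{w_+})>m_n+z_\alpha\sigma n^{1/5}\big\}.$$
By Theorem 2, the Type I error of $T_\alpha(W_G-M_0)$ under $K=1$ tends to $\alpha$. For $b\in[0,\infty]$ put
$$\Delta(b):=\frac1\pi\int_0^a(a-y)\arctan\Big(\frac{\sqrt y}{b}\Big)dy,$$
so that $\Delta(0)=a^2/4$ and $\Delta(\infty)=0$.

**Theorem 3.** Suppose Assumption 1 holds.

1. If $K\in\{2,3,4\}$, $\beta\le1$ and $n^{1/5}(1-\beta)\to b\in[0,\infty]$, then
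$$\mathbb P(T_\alpha(W_G-M_0)=1)\to\Phi\Big(\frac{(K-1)\Delta(b)}{\sigma}-z_\alpha\Big).$$
2. If $K\ge2$ and $n^{1/5}(\beta-1)\to\infty$, then $\mathbb P(T_\alpha(W_G-M_0)=1)\to1$.

At the threshold itself the limiting power is $\Phi(3\pi(K-1)/8-z_\alpha)$. For $\alpha=0.05$ and $K=2,3,4$, this is about $0.32$, $0.76$ and $0.97$.

Finally, we calibrate the estimator of [15]. For each $K_0$, let $\hat Z_{K_0}$ be the membership matrix of an estimated partition into at most $K_0$ groups. Let $\hat M_{K_0}$ be the matrix of average weights within and between these groups. Equivalently, it is the orthogonal projection of $W_G$ onto the span of $\mathbf 1\mathbf 1^T$ and $\hat Z_{K_0}$. Set
$$\hat K_n:=\min\{K_0\ge1:T_\alpha(W_G-\hat M_{K_0})=0\}.$$

**Theorem 4.** Suppose Assumption 1 holds and, as in [15], that $\mathbb P(\hat Z_K=Z_0)\to1$. If $K\ge2$, suppose also that $\beta\to\infty$. Then $\mathbb P(\hat K_n<K)\to0$ and $\mathbb P(\hat K_n=K)\to1-\alpha$.

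### 1.2. Organization of the paper

Section 2 deduces Theorems 1 and 2 from two propositions. Section 3 proves Theorem 3, Section 4 proves Theorem 4, and Section 5 discusses what remains open. The two propositions are proved in Appendices A and B.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$ for the operator, Frobenius and Euclidean norms, and identify scalars with multiples of $I$. The notation $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, means that $|\xi|\le n^c\zeta$ w.o.p. for every $c>0$. For matrices it refers to the operator norm. Throughout, $n$ is large and
$$\varepsilon:=n^{-2/5},\qquad \eta:=n^{-1/60}.$$
Note that $n\varepsilon^2=n^{1/5}$.

## 2. Fluctuations in Semidefinite Programming

Write $B=O\Lambda O^T$, where $\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_n)$ and $O$ is an independent Haar orthogonal matrix. Let $\rho$ be the semicircle density on $[-2,2]$ and let $s(z):=\int\rho(x)(z-x)^{-1}dx$. Define $\gamma_k$ by $n\int_{\gamma_k}^2\rho=k-\frac12$, so that $2-\gamma_k\asymp(k/n)^{2/3}$. Put
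$$\Gamma:=\operatorname{diag}(\gamma_k),\qquad Y:=(\Gamma-\mu)_+,\qquad v_n:=\mu+\tfrac12\|Y\|_F^2.$$
We have $\rho(2-x)=\pi^{-1}\sqrt x\,(1+O(x))$, and $|\sum_kf(\gamma_k)-n\int f\rho|$ is at most the total variation of $f$ on $[-2,2]$. Hence
$$\operatorname{tr}Y=1+O(\varepsilon),\qquad \|Y\|_F^2=\tfrac47a\varepsilon+O(\varepsilon^2),\qquad v_n=2-\tfrac57a\varepsilon+O(\varepsilon^2).\tag{2.1}$$

We use four known results.

**(R1) Rigidity** [9, Theorem 2.2]. Uniformly in $k$, $|\lambda_k-\gamma_k|\prec n^{-2/3}\min(k,n+1-k)^{-1/3}$.

**(R2) Concentration** [13, Chapter 5]. On either component of the orthogonal group, a function that is $L$-Lipschitz for $\|\cdot\|_F$ deviates from its median by more than $Lt$ with probability at most $Ce^{-cnt^2}$.

**(R3) Edge central limit theorem** [12, Theorem 2.11]. Let
$$\mathcal L(f):=\sum_kf\Big(\frac{\lambda_k-2}{\varepsilon}\Big)-n\int f\Big(\frac{x-2}\varepsilon\Big)\rho(x)\,dx.$$
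For $f\in C_c^2(\mathbb R)$, $\mathcal L(f)$ converges in law to $\mathcal N(f(0)/4,\mathcal V(f))$, where
$$\mathcal V(f):=\frac1{2\pi^2}\int_0^\infty t\,\Big|\int_{\mathbb R}f(-x^2)e^{-itx}dx\Big|^2dt.$$

**(R4) Optimal local law** [5, Theorem 1.1 and Remarks 1.2–1.3]. For $q\ge1$ and non-real $z$ in a fixed neighborhood of $2$,
$$\|\operatorname{tr}(z-B)^{-1}-ns(z)\|_{L^q}\le C_q/|\operatorname{Im}z|.$$

The next lemma and proposition are proved in Appendix A.

**Lemma 1.** Let $n/2\le m\le n$ and let $O$ be an $m\times m$ Haar orthogonal matrix. Uniformly over deterministic symmetric $A\in\mathbb R^{m\times m}$ and deterministic $E\in\mathbb R^{m\times k}$ with $k\le m$,
$$\Big\|E^T\Big(O^TAO-\frac{\operatorname{tr}A}m\Big)E\Big\|\prec\frac{\|A\|_F\|E\|\|E\|_F+\|A\|\|E\|_F^2}{n}.$$

Call a deterministic symmetric matrix $H$ *admissible* if $\operatorname{rank}H\le\sqrt n$ and $\|H\|_F^2\le\varepsilon$.

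**Proposition 1.** The following hold w.o.p., with probability bounds uniform in admissible $H$.

1. $\frac1n\mathrm{SDP}(O(\Gamma+H)O^T)\le v_n+\langle Y,H\rangle+3\|H\|_F^2+\varepsilon\eta^2$.
2. $\frac1n\mathrm{SDP}(O\Gamma O^T)\ge v_n-\varepsilon\eta^2$.

The error $n\varepsilon\eta^2=n^{17/30}$ is far larger than $n^{1/5}$. We therefore use Proposition 1 only to locate the optimizers, which are the subgradients of $\mathrm{SDP}$. Define the set of near-optimizers, written in the eigenbasis, by
$$\mathcal X(O):=\big\{\hat X=\tfrac1nO^TXO:\ X\in\mathrm{PSD}_1(n),\ \langle\Gamma,\hat X\rangle\ge v_n-2\varepsilon\eta^2\big\}.$$
Since $5a/7<2$, each of its elements satisfies
$$\operatorname{tr}\hat X=1,\qquad\langle2-\Gamma,\hat X\rangle\le2\varepsilon.\tag{2.2}$$
Let $P$ be the projection onto the first $\ell:=\lceil\varepsilon^{-1}\eta^{-1/8}\rceil$ coordinates, and note that $Y=PYP$. The following is proved in Appendix B.

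**Proposition 2.** There is a constant $C_0$ such that, w.o.p., every $\hat X\in\mathcal X(O)$ satisfies
$$\|\hat X\|\le C_0\sqrt\varepsilon\,\eta,\qquad\|P\hat XP-Y\|_F\le C_0\sqrt\varepsilon\,\eta^{3/16}.$$

The first bound removes the randomness of the eigenvectors. The second linearizes the dependence on the eigenvalues.

*Proof of Theorem 1.* **Eigenvectors.** Define
$$\Psi(O):=\min\big\{\|(2-\Gamma)^{1/2}O^TX^{1/2}\|_F:\ X\in\mathrm{PSD}_1(n),\ \|X\|\le C_0n\sqrt\varepsilon\,\eta\big\}.$$
The feasible set contains $I$ and does not depend on $O$. So $\Psi$ is Lipschitz with constant $2(C_0n\sqrt\varepsilon\eta)^{1/2}$. It is unchanged when a column of $O$ changes sign, so it has the same median $\psi_n$ on both components of the group. By (R2), $\Psi-\psi_n\prec(\sqrt\varepsilon\eta)^{1/2}$.

By Propositions 1 and 2, w.o.p. the norm constraint does not exclude any optimizer. Then $\mathrm{SDP}(O\Gamma O^T)=2n-\Psi^2$, and $\Psi^2\le2n\varepsilon$. Since $(n\varepsilon^{3/2})^{1/2}=n^{1/5}$, we get
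$$\mathrm{SDP}(O\Gamma O^T)=2n-\psi_n^2+O_\prec(n^{1/5}\eta^{1/2}).\tag{2.3}$$

**Eigenvalues.** Let $\hat X_\Gamma$ and $\hat X_\Lambda$ correspond to optimizers for $O\Gamma O^T$ and for $B$. By (R1), $\|\Lambda-\Gamma\|\prec n^{-2/3}$, so both lie in $\mathcal X(O)$ w.o.p. Their optimality gives
$$\langle\Lambda-\Gamma,\hat X_\Gamma\rangle\le\frac{\mathrm{SDP}(B)-\mathrm{SDP}(O\Gamma O^T)}n\le\langle\Lambda-\Gamma,\hat X_\Lambda\rangle.\tag{2.4}$$
Rigidity also gives
$$\Big(\sum_{k\le\ell}(\lambda_k-\gamma_k)^2\Big)^{1/2}\prec n^{-2/3}\ell^{1/6}\asymp\varepsilon^{3/2}\eta^{-1/48},\qquad\max_{k>\ell}\frac{|\lambda_k-\gamma_k|}{2-\gamma_k}\prec\frac1\ell.\tag{2.5}$$
For $k\le\ell$ use Cauchy–Schwarz and Proposition 2. For $k>\ell$ use (2.2). This shows that, uniformly on $\mathcal X(O)$,
$$\langle\Lambda-\Gamma,\hat X-Y\rangle\prec\varepsilon^2\eta^{3/16-1/48}+\varepsilon/\ell\le2\varepsilon^2\eta^{1/8}.$$
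Together with (2.3) and (2.4), this gives
$$\mathrm{SDP}(B)=2n-\psi_n^2+n\langle\Lambda-\Gamma,Y\rangle+O_\prec(n^{1/5-1/480}).$$

Finally, $x\mapsto\frac12(x-\mu)_+^2$ has a $1$-Lipschitz derivative, and w.o.p. $\lambda_k,\gamma_k<\mu$ for all $k>\ell$. By (2.5),
$$|\mathcal F(B)-\mathcal F(\Gamma)-n\langle\Lambda-\Gamma,Y\rangle|\le\frac n2\sum_{k\le\ell}(\lambda_k-\gamma_k)^2\prec1.$$
Take $c_n:=2n-\psi_n^2-\mathcal F(\Gamma)$. ∎

*Proof of Theorem 2.* Let $g(x)$ be $\frac12(x+a)_+^2$ times a smooth cutoff that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. W.o.p. $\lambda_1\le2+\varepsilon$, and then $n^{-1/5}\mathcal F(B)-\mathcal L(g)$ is deterministic. All variables involved have moments that grow at most polynomially in $n$. So, by Theorem 1, $n^{-1/5}\mathrm{SDP}(B)-\mathcal L(g)$ is a deterministic sequence plus an error that tends to zero in every $L^q$.

The function $g$ is not $C^2$ at $-a$, so we approximate it. Suppose $f$ has a Lipschitz derivative and is supported in a subinterval of $[-5,5]$ of length $\delta$. Apply the Helffer–Sjöstrand formula [12, Lemma 3.1] to $f((\cdot-2)/\varepsilon)$, with cutoff at height $\delta\varepsilon$. The $\bar\partial$-derivative of the extension is at most $C\varepsilon^{-2}\|f''\|_\infty|\operatorname{Im}z|$, and it is supported on a rectangle of area $O(\delta^2\varepsilon^2)$. By (R4) and Minkowski's inequality,
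$$\|\mathcal L(f)\|_{L^q}\le C_q\delta^2\|f''\|_\infty.\tag{2.6}$$

Let $f_\delta(x):=g(x)\chi((x+a)/\delta)$, where $\chi$ is a smooth bump equal to $1$ near $0$. Then $g-f_\delta$ is smooth and $\|f_\delta''\|_\infty\le C$. Also $\mathcal V(f_\delta)\to0$ as $\delta\to0$, because $f_\delta(-x^2)\to0$ in $H^1(\mathbb R)$. Apply (R3) to $g-f_\delta$ and (2.6) to $f_\delta$, and let $\delta\to0$. We find that $\mathcal L(g)$ converges to a Gaussian of variance $\mathcal V(g)$. All moments converge, by (2.6) with $f=g$.

It remains to compute $\mathcal V(g)$. Its defining integral is unchanged by dilations of $x\mapsto g(-x^2)$, so we may replace this function by $\frac{a^2}2(1-x^2)_+^2$. The Fourier transform is then $a^2\sqrt\pi\,(2/t)^{5/2}J_{5/2}(t)$. The Weber–Schafheitlin formula gives $\int_0^\infty t^{-4}J_{5/2}(t)^2dt=1/(36\pi)$. Hence
$$\mathcal V(g)=\frac{32\pi a^4}{2\pi^2\cdot36\pi}=\frac{4a^4}{9\pi^2}=\sigma^2.\qquad∎$$

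## 3. Community detection

We prove Theorem 3 by estimating $\mathrm{SDP}(B+\beta\Pi)-\mathrm{SDP}(B)$. Both cases use a symmetry: the function $\mathrm{SDP}$, the spectrum and the law of $B$ are all invariant under conjugation by a signed permutation matrix. Let $S$ be a uniformly random such matrix, independent of $B$.

### 3.1. Case I: at and below the threshold

We first transfer Theorem 1 to the alternative, using the sub-Gaussian second moment method of [17].

**Lemma 2.** Let $2\le K\le4$ and $0\le\beta\le1$. Let $\mathcal A_n$ be a set of matrices invariant under conjugation by signed permutations. If $B\in\mathcal A_n$ w.o.p., then $B+\beta\Pi\in\mathcal A_n$ w.o.p.

*Proof.* By invariance we may replace $\Pi$ by $S\Pi S^T$. Let $L$ be the likelihood ratio of $B+\beta S\Pi S^T$ with respect to $B$. By Cauchy–Schwarz, it suffices to bound $\mathbb E L(B)^2$ by a power of $n$.

Write $\Pi=FF^T/n$, where $F\in\mathbb R^{n\times(K-1)}$ and $F^TF=nI$. The rows of $F$ are the vertices of a centered regular simplex, indexed by community, and have squared norm $K-1$. A Gaussian integral gives
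$$\mathbb EL(B)^2=\mathbb E\exp(\beta^2\|\Xi\|_F^2/2),\qquad\Xi:=F^TSF/\sqrt n,$$
and $\|\Xi\|_F^2\le3n$.

The rows of $SF$ are distributed as independent uniform vertices with independent uniform signs, conditioned on balanced labels. The conditioning event has probability at least $(n+1)^{-K}$.

Remove this conditioning. For a row $u$ and a vector $t$, the variable $\langle t,u\rangle$ is symmetric, has variance $|t|^2$, and is bounded by $\sqrt3|t|$. Its moment of order $2j$ is thus at most $3^{j-1}|t|^{2j}\le(2j-1)!!\,|t|^{2j}$. It follows that $\mathbb Ee^{\langle t,u\rangle}\le e^{|t|^2/2}$, and so $\mathbb Ee^{\langle A,\Xi\rangle}\le e^{\|A\|_F^2/2}$ for every $A$. Integrating over a Gaussian matrix $A$ gives
$$\mathbb E\exp\big((1-\tfrac1n)\|\Xi\|_F^2/2\big)\le n^{(K-1)^2/2}.$$
Therefore $\mathbb EL(B)^2\le e^{3/2}(n+1)^Kn^{(K-1)^2/2}$. ∎

*Proof of Theorem 3(1).* By Lemma 2, Theorem 1 also holds for $B+\beta\Pi$, with the same $c_n$. In view of Theorem 2, it suffices to show that
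$$n^{-1/5}\big(\mathcal F(B+\beta\Pi)-\mathcal F(B)\big)\to(K-1)\Delta(b)\quad\text{in probability}.\tag{3.1}$$

Let $\xi_n(x)$ be the number of eigenvalues of $B+\beta\Pi$ above $2+\varepsilon x$, minus the same number for $B$. By interlacing, $0\le\xi_n\le K-1$. By (R1) and Lemma 2, w.o.p. $\xi_n$ vanishes on $[1,\infty)$. The left side of (3.1) is then $\int_{-a}^1(x+a)\xi_n(x)dx$.

Fix $w$ with $\operatorname{Im}w>0$, and put $z=2+\varepsilon w$ and $E=F/\sqrt n$. Then
$$\int\frac{\operatorname{Im}w}{|w-x|^2}\,\xi_n(x)\,dx=\arg\frac{\det(z-B-\beta\Pi)}{\det(z-B)}=\arg\det\big(I-\beta E^T(z-B)^{-1}E\big),\tag{3.2}$$
where the argument is continued from $\beta=0$. By (R1), $\|(z-B)^{-1}\|_F^2\prec n\varepsilon^{-1/2}$. Lemma 1, applied to real and imaginary parts, and (R4) now give
$$E^T(z-B)^{-1}E=s(z)+O_\prec(\varepsilon),\qquad s(z)=1-\sqrt{\varepsilon w}+O(\varepsilon).$$
For all $t\in[0,1]$ we have $\operatorname{Re}(1-ts(z))\ge c\sqrt\varepsilon$, with $c=c(w)>0$. So (3.2) equals $(K-1)\arg(1-\beta s(z))+o(1)$ w.o.p. This converges to $(K-1)\arg(b+\sqrt w)$, read as $0$ if $b=\infty$.

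The limit is a bounded harmonic function of $w$. It is $\pi$ times the Poisson integral of
$$\xi(x):=\frac{K-1}\pi\arctan\Big(\frac{\sqrt{-x}}b\Big)\mathbb 1\{x<0\}.$$
Poisson kernels span a dense subspace of $L^1(\mathbb R)$, and the $\xi_n$ are uniformly bounded. Hence $\int f\xi_n\to\int f\xi$ in probability for every $f\in L^1(\mathbb R)$. This proves (3.1). ∎

### 3.2. Case II: above the threshold

Here we perturb the exact optimizer for $B$ by adding one direction.

*Proof of Theorem 3(2).* The value is nondecreasing in $\beta$. So we may assume that $\vartheta:=\beta-1$ tends to $0$, while $\vartheta^2/\varepsilon\to\infty$.

Choose $x_0$ in the range of $\Pi$ with $|x_0|^2=n$. Then $\|x_0\|_\infty^2\le K$ and $\Pi\succeq x_0x_0^T/n$. Put $x=Sx_0$. By symmetry and Theorem 2, it suffices to show that
$$n^{-1/5}\big(\mathrm{SDP}(B+\beta xx^T/n)-\mathrm{SDP}(B)\big)\to\infty\quad\text{in probability}.\tag{3.3}$$
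For a fixed symmetric $A$, a direct computation gives
$$\mathbb E\,x^TAx=\operatorname{tr}A,\qquad\operatorname{Var}(x^TAx)\le C\|A\|_F^2.\tag{3.4}$$

**The optimizer for $B$.** Let $X^*=VV^T$ be optimal for $B$. By strong duality there is a diagonal matrix $D$ with $\Omega:=2+D-B\succeq0$ and $\Omega V=0$. Thus $\langle B,X\rangle=\mathrm{SDP}(B)-\langle\Omega,X\rangle$ on $\mathrm{PSD}_1(n)$. The rows of $V$ are unit vectors, so Proposition 1 and (R1) give, w.o.p.,
$$|\operatorname{tr}D|=|\mathrm{SDP}(B)-2n|\le Cn\varepsilon,\qquad\|D\|_F^2=\|(2-B)V\|_F^2\le Cn\varepsilon.$$

**The new direction.** Let $z=\beta+1/\beta$, so that $s(z)=1/\beta$ and $z-2\sim\vartheta^2$. Let $\mathcal R=(z-B)^{-1}$. By (R1) and Lemma 1, for fixed $j\ge2$ we have w.o.p.
$$\operatorname{tr}\mathcal R=n/\beta+O_\prec(\vartheta^{-2}),\qquad\operatorname{tr}\mathcal R^j\asymp n\vartheta^{3-2j},\qquad\max_i(\mathcal R^j)_{ii}\le C\vartheta^{3-2j}.$$
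Set $y=\tau\mathcal Rx$, where $\tau^2=n/\operatorname{tr}\mathcal R^2\asymp\vartheta$. Conditionally on $B$, the coordinates of $y$ are sub-Gaussian with bounded parameter. Hence $\max_iy_i^2=O_P(\log n)$ and $\sum_iy_i^8=O_P(n)$. By (3.4), $|y|^2=n(1+o_P(1))$, and
$$\frac\beta n(x^Ty)^2-y^T(z-B)y=\tau^2x^T\mathcal Rx\Big(\frac\beta nx^T\mathcal Rx-1\Big)=O_P(\sqrt{n\vartheta})=o_P(n\vartheta^2).$$

Next we bound $y^TDy$. Given $\Lambda$, the variance of $(\mathcal R^2)_{ii}$ is at most $2\operatorname{tr}\mathcal R^4/n^2$. By Cauchy–Schwarz,
$$\mathbb E[y^TDy\mid B]=\tau^2\sum_iD_{ii}(\mathcal R^2)_{ii}=\operatorname{tr}D+O_P(\|D\|_F\,\vartheta^{-3/2}).$$
By (3.4), the conditional variance is at most
$$C\tau^4\|\mathcal RD\mathcal R\|_F^2\le C\tau^4\operatorname{tr}(D^2\mathcal R^4)\le C\|D\|_F^2\,\vartheta^{-3}.$$
Since $\vartheta^{-3}\le n\varepsilon$, we obtain $y^TDy=O_P(n\varepsilon)=o_P(n\vartheta^2)$. Therefore
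$$\frac\beta n(x^Ty)^2-y^T\Omega y=n\vartheta^2(1+o_P(1)).\tag{3.5}$$

**The perturbed solution.** Let $\Sigma=\operatorname{diag}\big(\sqrt{1-\varepsilon y_i^2}\big)$ and $X=\Sigma X^*\Sigma+\varepsilon yy^T$. With probability tending to one this is well defined and lies in $\mathrm{PSD}_1(n)$. Since $\Omega X^*=0$ and $\Omega\preceq5+D$,
$$\langle\Omega,\Sigma X^*\Sigma\rangle=\langle\Omega,(\Sigma-I)X^*(\Sigma-I)\rangle\le\varepsilon^2\sum_i(5+|D_{ii}|)y_i^4=O_P(n^{1/5}).$$
By (3.5),
$$\langle B+\beta xx^T/n,X\rangle\ge\mathrm{SDP}(B)+n\varepsilon\vartheta^2(1+o_P(1))-O_P(n^{1/5}).$$
As $n\varepsilon\vartheta^2/n^{1/5}=\vartheta^2/\varepsilon\to\infty$, this proves (3.3). ∎

## 4. Estimating $K$

*Proof of Theorem 4.* Write $A_{K_0}:=(W_G-\hat M_{K_0})/\sqrt{w_+}$.

**Non-underestimation.** Let $K_0<K$. By counting dimensions, there is a vector $x$ with $|x|^2=n$ that is constant on true communities and orthogonal to the indicators of the estimated groups. Then $\Pi x=x$, $\hat M_{K_0}x=0$ and $x_i^2\le K$. So $x^TA_{K_0}x\ge(\beta-3)n$ w.o.p.

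The space onto which $W_G$ is projected consists of matrices of rank at most $K_0$. Hence $\|A_{K_0}-B\|_F\le\sqrt K(\beta+\|B\|)$, and $\sum_i|(A_{K_0})_{ii}|\prec\sqrt n\,\beta$. Evaluating the objective at $xx^T/K+\operatorname{diag}(1-x_i^2/K)$ gives $\mathrm{SDP}(A_{K_0})\ge n\beta/(2K)$ w.o.p. Since $\beta\to\infty$, the test rejects.

**The test at $K_0=K$.** On the event $\hat Z_K=Z_0$ we have $A_K=B-B'$, where $B'$ is the projection of $B$ onto a fixed space of dimension at most two. The matrices $B-B'$ and $B'$ are independent, and $\mathbb P(\|B'\|_F\le n^{-2})\ge cn^{-3}$.

So Theorem 1 remains true conditionally on $\|B'\|_F\le n^{-2}$. Under this conditioning, replacing $B$ by $B-B'$ changes $\mathrm{SDP}$ and $\mathcal F$ by $o(1)$ w.o.p. The conditioning does not affect the law of $B-B'$. We conclude that, unconditionally,
$$\mathrm{SDP}(B-B')=c_n+\mathcal F(B-B')+o_P(n^{1/5}).$$
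Moreover, $B'$ has rank at most $K$ and $\|B'\|_F\prec n^{-1/2}$. The map $A\mapsto A_+$ is $1$-Lipschitz in the Frobenius norm, so
$$|\mathcal F(B-B')-\mathcal F(B)|\le n\sqrt K\,\|(B-\mu)_+\|\,\|B'\|_F+\tfrac n2\|B'\|_F^2\prec n^{1/10}.$$
By Theorems 1 and 2, the test rejects with probability tending to $\alpha$. ∎

## 5. Discussion and final considerations

The semidefinite value and $n\lambda_1$ agree to first order, but they fluctuate differently. The former averages over order $n^{2/5}$ eigenvalues. It is therefore Gaussian rather than Tracy–Widom, and superconcentrated in the sense of [6]. Its critical window is wider than the $n^{-1/3}$ window of the largest eigenvalue [4]. For $K=2$ and $\beta=1-bn^{-1/5}$ with $b>0$, the semidefinite test has nontrivial power, while the largest eigenvalue has none.

Three questions remain open.

- We proved the exact power formula only for $K\le4$ and $\beta\le1$, because of Lemma 2. We conjecture that it holds for all $K$. We also conjecture that it extends to $b<0$, with $\arctan(\sqrt y/b)$ replaced by $\arg(b+i\sqrt y)$ and with $ab^2+b^4/2$ added to $\Delta(b)$.
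- Our proof uses Haar eigenvectors. It does not cover the general sub-gamma weights of [15], whose universality bound is much coarser than $n^{1/5}$.
- We have no closed formula for $m_n$ to precision $o(n^{1/5})$.

## Appendix A. First-order bounds for the SDP function

We use the following consequence of the matrix Rosenthal inequality [7, Theorem A.1] and symmetrization. Let $A_1,\dots,A_m$ be independent symmetric random matrices, with $m$ and their size at most $n$. If $\|\sum_i\mathbb EA_i^2\|\le v^2$ and $(\mathbb E\|A_i\|^q)^{1/q}\le C_qL$ for all $q$, then
$$\Big\|\sum_i(A_i-\mathbb EA_i)\Big\|\prec v+L.\tag{A.1}$$

*Proof of Lemma 1.* We compare with a Gaussian matrix, as in [18]. We may assume that $A$ is diagonal and traceless. Write an $m\times m$ standard Gaussian matrix as $G=\Sigma O$, where $\Sigma=(GG^T)^{1/2}$ is independent of $O$.

By orthogonal invariance, $\mathbb E[\Sigma A\Sigma]=\alpha_mA$ for all traceless symmetric $A$, with $\alpha_m=\mathbb E[\Sigma_{11}\Sigma_{22}+\Sigma_{12}^2]$. Since $\mathbb E(\operatorname{tr}\Sigma)^2\ge cm^3$ and $\mathbb E\Sigma_{11}^2\le m$, we have $\alpha_m\ge c'm$ for large $m$. By Jensen's inequality, each $L^q$ norm of $\|E^TO^TAOE\|$ is at most $\alpha_m^{-1}$ times that of $\|E^TG^TAGE\|$.

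The last matrix is $\sum_iA_{ii}E^Tg_ig_i^TE$, where the $g_i$ are the rows of $G$, and it has mean zero. Apply the Rosenthal inequality with $v=\sqrt3\,\|A\|_F\|E\|\|E\|_F$ and $L=\|A\|\|E\|_F^2$. ∎

*Proof of Proposition 1.* Set
$$\theta:=n^{-1/25},\qquad\kappa:=\varepsilon/\theta^2=n^{-8/25}.$$
Since $\eta^2=n^{-1/30}$, it suffices to prove both bounds with error $O_\prec(\varepsilon\theta)$.

**Step 1: splitting the spectrum.** By invariance of Haar measure, we may replace $\Gamma+H$ by its diagonal form $A=A_1\oplus A_2$. Here $A_1$ contains the $R$ eigenvalues above $2-\kappa$. Put
$$M:=(A_1-\mu)_+,\qquad N:=\mu-A_2\succeq\kappa/2.$$
The eigenvalue counting functions of $A$ and $\Gamma$ differ by at most $\sqrt n=o(n\kappa^{3/2})$. Using $s(2)=1$, we get
$$R\asymp n\kappa^{3/2}=n\varepsilon\theta^2,\qquad\nu:=\frac{\operatorname{tr}N^{-1}}{n-R}=1+O(\sqrt\kappa),\qquad\|N^{-1}\|_F^2\le Cn\kappa^{-1/2}.\tag{A.2}$$
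The Frobenius norm of the positive part of a matrix is its distance to the negative semidefinite cone. Hence
$$\|M\|_F\le\|Y+H\|_F\le C\sqrt\varepsilon,\qquad\text{and also}\qquad\|M\|\le a\varepsilon+\|H\|_F.\tag{A.3}$$

Write $O=(U,U_\perp)$ with $U=G(G^TG)^{-1/2}$, where $G$ is an $n\times R$ standard Gaussian matrix with rows $g_i$. Given $G$, the frame $U_\perp$ is Haar on the orthogonal complement of $U$. By the singular value bounds for Gaussian matrices [8, Theorem II.13],
$$\sqrt n\,U=G(I+\Upsilon),\qquad\Upsilon=\Upsilon^T,\qquad\|\Upsilon\|\prec\sqrt{R/n}\asymp\sqrt\varepsilon\,\theta.$$

**Step 2: a dual certificate.** Let $D$ be diagonal, with
$$D_{ii}:=\tfrac12(g_i^TMg_i-\operatorname{tr}M).$$
Its entries are independent and centered, with $L^q$ norms $O(\sqrt\varepsilon)$. So $\|D\|\prec\sqrt\varepsilon$ and $\operatorname{tr}D\prec\sqrt{n\varepsilon}$. Gaussian moments give
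$$\mathbb E[D_{ii}g_ig_i^T]=M,\qquad\mathbb E[D_{ii}^2g_ig_i^T]=\tfrac12\|M\|_F^2+2M^2.$$
Apply (A.1) to $D_{ii}^jg_ig_i^T/n$ for $j=1,2$, with $v=C\varepsilon^{j/2}\sqrt{R/n}$ and $L=\varepsilon^{j/2}R/n$. We obtain
$$U^TDU=M+O_\prec(\varepsilon\theta),\qquad U^TD^2U=\tfrac12\|M\|_F^2+2M^2+O_\prec(\varepsilon\theta).\tag{A.4}$$

Let $E:=U_\perp^TDU$, so that $E^TE=U^TD^2U-(U^TDU)^2$. We use Lemma 1 twice, conditionally on $G$. With $N^{-1}$ as the rotated matrix, (A.2) and (A.4) give
$$E^TN^{-1}E=\nu E^TE+O_\prec(\varepsilon\sqrt\kappa)=\tfrac12\|M\|_F^2+M^2+O_\prec(\varepsilon\theta).\tag{A.5}$$
With the compression of $D$ as the rotated matrix, we get
$$\|N^{-1/2}U_\perp^TDU_\perp N^{-1/2}\|\prec\frac{|\operatorname{tr}D|+R\|D\|}{n\kappa}+\sqrt{\varepsilon/\kappa}+\sqrt\varepsilon\prec\theta.\tag{A.6}$$

Define
$$\Omega:=\mu+\tfrac12\|M\|_F^2+D-OAO^T.$$
For $x=Up+U_\perp q$, put $\xi:=q+N^{-1}Ep$. By (A.6),
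$$x^T\Omega x=p^T\big(\mu+\tfrac12\|M\|_F^2-A_1+U^TDU\big)p+2q^TEp+(1+O_\prec(\theta))\,q^TNq.$$
Now $2q^TEp+q^TNq=\xi^TN\xi-p^TE^TN^{-1}Ep$, and w.o.p. $q^TNq\le2\xi^TN\xi+C\varepsilon|p|^2$. Using (A.4) and (A.5), we find that simultaneously for all $x$,
$$x^T\Omega x=p^T\big[(\mu-A_1)_+-M^2\big]p+\xi^TN\xi+O_\prec(\theta)\big(\xi^TN\xi+\varepsilon|p|^2\big).\tag{A.7}$$
In particular, $\Omega\succeq-\|M\|^2-O_\prec(\varepsilon\theta)$. Every $X\in\mathrm{PSD}_1(n)$ satisfies
$$\langle OAO^T,X\rangle=n\big(\mu+\tfrac12\|M\|_F^2\big)+\operatorname{tr}D-\langle\Omega,X\rangle.\tag{A.8}$$
Together with (A.3), this proves part 1.

**Step 3: a primal solution.** Let $H=0$, so that $M$ is the upper block of $Y$. Add to $\Omega$ a nonnegative scalar of size $O_\prec(\varepsilon\theta)$ to obtain $\Omega'\succeq0$. W.o.p. $\|\Omega'\|\le5$. Define
$$J:=U_\perp N^{-1}U_\perp^T,\qquad\mathcal C:=\sqrt n\,JDUM^{1/2},\qquad V_0:=\sqrt n\,UM^{1/2}-\mathcal C.$$
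Each column of $V_0$ has $\xi=0$ and $p$ in the range of $M$. Also $\|V_0\|_F^2\le Cn$ w.o.p., by (A.5). So (A.7) gives
$$\langle\Omega',V_0V_0^T\rangle\prec n\varepsilon\theta.$$
The matrix $V_1:=GM^{1/2}-\mathcal C$ satisfies $\|V_1-V_0\|_F^2\prec n\varepsilon\theta^2$. We show that its rows are nearly unit vectors.

Let $p\in\mathbb R^R$ be a function of $G$, and put $y=\sqrt n\,DUp$. Then $|y|\prec\sqrt{n\varepsilon}\,|p|$. Lemma 1, with two columns, gives
$$e_i^TJy=\nu\,e_i^T(I-UU^T)y+O_\prec(n^{-1/2}\kappa^{-1/4}|y|).$$
Since $|g_i|\prec\sqrt R$ and $\|U^TDU\|\prec\varepsilon$,
$$e_i^T(I-UU^T)y=g_i^T(I+\Upsilon)(D_{ii}-U^TDU)p=D_{ii}\,g_i^Tp+O_\prec(\varepsilon\sqrt R\,|p|).$$
Both $\kappa^{-1/4}\sqrt\varepsilon$ and $\varepsilon\sqrt R$ are $O(n^{-3/25})$. Therefore
$$\sqrt n\,e_i^TJDUp=\nu D_{ii}\,g_i^Tp+O_\prec(n^{-3/25}|p|).\tag{A.9}$$

Let $\mathcal C_i$ be the $i$-th row of $\mathcal C$. Taking coordinate vectors for $p$ in (A.9) gives $|\mathcal C_i|^2\prec n^{-6/25}$. Taking $p=Mg_i$, for which $|p|\prec\sqrt\varepsilon$ and $g_i^Tp=1+O_\prec(\sqrt\varepsilon)$, gives
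$$\langle\mathcal C_i,M^{1/2}g_i\rangle=D_{ii}+O_\prec(n^{-8/25}).$$
By (2.1), the squared norm of the $i$-th row of $V_1$ is thus
$$\operatorname{tr}M+2D_{ii}-2\langle\mathcal C_i,M^{1/2}g_i\rangle+|\mathcal C_i|^2=1+O_\prec(n^{-6/25})=1+O_\prec(\sqrt\varepsilon\,\theta).$$

Let $V$ be $V_1$ with its rows normalized. Then $VV^T\in\mathrm{PSD}_1(n)$ and $\|V-V_0\|_F^2\prec n\varepsilon\theta^2$. Consequently
$$\langle\Omega,VV^T\rangle\le\langle\Omega',VV^T\rangle\le2\langle\Omega',V_0V_0^T\rangle+10\|V-V_0\|_F^2\prec n\varepsilon\theta.$$
Now (A.8) proves part 2. ∎

## Appendix B. Stability of near-optimizers

Proposition 1 tests a near-optimizer against one fixed perturbation. Concentration lets us test it against exponentially many.

**Lemma 3.** Let $\mathcal H$ be a family of at most $e^h$ admissible matrices, where $h\ge n^{1/3}$. W.o.p., for all $H\in\mathcal H$ and all $\hat X\in\mathcal X(O)$,
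$$\langle H,\hat X-Y\rangle\le C\big(\|H\|_F^2+\varepsilon\eta^2+\sqrt\varepsilon\,\zeta+\zeta^2\big),\qquad\zeta^2:=\|\hat X\|\,h/n.$$

*Proof.* Let $\mathcal G_H$ be the set of orthogonal matrices satisfying Proposition 1(1) for $H$. It has measure more than $1/2$ in each component of the group. Apply (R2) to the distance from $\mathcal G_H$ and take a union bound. W.o.p., for each $H\in\mathcal H$ there is $O'\in\mathcal G_H$ with $\|O-O'\|_F\le C\sqrt{h/n}$.

Let $\hat X=O^TXO/n$, and put $V=O^TX^{1/2}/\sqrt n$ and $V'=O'^TX^{1/2}/\sqrt n$. Both have Frobenius norm one, and $\|V-V'\|_F\le C\zeta$. By (2.2),
$$\langle\Gamma,VV^T-V'V'^T\rangle=\|(2-\Gamma)^{1/2}V'\|_F^2-\|(2-\Gamma)^{1/2}V\|_F^2\le C(\sqrt\varepsilon\,\zeta+\zeta^2).$$
Also $\langle H,VV^T-V'V'^T\rangle\le2\|H\|\,\|V-V'\|_F\le C\sqrt\varepsilon\,\zeta$. Since $O'\in\mathcal G_H$,
$$\langle\Gamma+H,V'V'^T\rangle\le v_n+\langle Y,H\rangle+3\|H\|_F^2+\varepsilon\eta^2.$$
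Add these three inequalities and subtract $\langle\Gamma,\hat X\rangle\ge v_n-2\varepsilon\eta^2$. ∎

*Proof of Proposition 2.* **Operator norm.** For each dyadic $\omega\in[\sqrt\varepsilon\eta,1]$, let $P_\omega$ be the projection onto the coordinates with $2-\gamma_k\le8\varepsilon/\omega$. Its rank is at most $Cn(\varepsilon/\omega)^{3/2}$. Apply Lemma 3 to the matrices $H=\sqrt\varepsilon\,\eta\,ee^T$, where $e$ runs over a $1/4$-net of the unit sphere of its range. We may take $h=Cn(\varepsilon/\omega)^{3/2}$. There are $O(\log n)$ values of $\omega$, so the conclusion holds for all of them at once.

Suppose that $\hat X\in\mathcal X(O)$ and $\omega/2<\|\hat X\|\le\omega$. By (2.2), $\operatorname{tr}((I-P_\omega)\hat X)\le\omega/4$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. So $\|P_\omega\hat XP_\omega\|\ge\omega/4$, and some $e$ in the net has $e^T\hat Xe\ge\omega/8$. Moreover, since $\varepsilon^{1/4}=\eta^6$,
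$$\zeta^2\le C\varepsilon^{3/2}\omega^{-1/2}\le C\varepsilon^{5/4}\eta^{-1/2}\le C\varepsilon\eta^4.$$
As $\|Y\|\le a\varepsilon$, Lemma 3 yields
$$\sqrt\varepsilon\,\eta\,(\omega/8-a\varepsilon)\le C\varepsilon\eta^2.$$
Hence $\omega\le C\sqrt\varepsilon\,\eta$, which is the first bound.

**Frobenius norm.** Take a $1/2$-net of the Frobenius unit sphere of symmetric matrices supported on the first $\ell$ coordinates, and multiply it by $\sqrt\varepsilon\,\eta^{3/16}$. The resulting matrices are admissible, and we may take $h=C\ell^2$. By the first bound and the identity $1/n=\varepsilon^{5/2}$,
$$\zeta^2\le C\sqrt\varepsilon\,\eta\,\ell^2/n\le C\varepsilon\eta^{3/4}.$$
Lemma 3 now gives
$$\tfrac12\sqrt\varepsilon\,\eta^{3/16}\,\|P\hat XP-Y\|_F\le C\varepsilon\eta^{3/8},$$
which is the second bound. ∎
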